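# A SHORT PROOF OF THE OPTIMALITY CONDITIONS FOR TWO-STAGE STOCHASTIC PROGRAMS WITH EQUILIBRIUM CONSTRAINTS AND INTEGRABLY LIPSCHITZ RECOURSE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Ye derived first order conditions for two-stage stochastic programs with equilibrium constraints from a rule for exchanging the limiting subdifferential and the expectation. We give short proofs of both results. The exchange rule is proved in full, for integrably Lipschitz integrands on any probability space, without subdifferential calculus or a variational principle. The optimality conditions are proved under calmness, a constraint qualification at the chosen second stage solutions, and an integrable Lipschitz modulus for the second stage value function. The original proof asserts and uses this last property, but the printed hypotheses do not imply it, and we show that the conditions can fail without it. We also disprove an auxiliary claim of integrable boundedness. Our argument needs no inf-compactness once a measurable second stage solution is given, and it produces measurable multipliers directly.

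**Key words.** stochastic program, equilibrium constraints, limiting subdifferential, Aumann integral, Moreau envelope, M-multipliers

**AMS subject classifications.** 90C15, 90C46, 90C33, 49J52

## 1. Introduction

This paper concerns the two-stage program

$$
\min_x\ f_1(x)+\mathbb E[v(x,\xi(\omega))]\quad\text{s.t.}\quad G(x)\le0,\quad H(x)=0,\quad x\in Q, \tag{1.1}
$$

in which $v(x,\xi)$ is the optimal value of

$$
\min_{(y,z)\in\mathbb R^l\times\mathbb R^m} f_2(x,y,z,\xi)\quad\text{s.t.}\quad 0\in F(x,y,z,\xi)+\mathcal N_{\mathcal C}(z),\quad \psi(x,y,z,\xi)\le0. \tag{1.2}
$$

The sets $Q\subset\mathbb R^n$ and $\mathcal C\subset\mathbb R^m$ are closed, and $\mathcal N$ is the limiting normal cone. The maps $f_1,G,H$ are locally Lipschitz. The maps $f_2,F,\psi$ are continuously differentiable, with values in $\mathbb R,\mathbb R^m,\mathbb R^p$. The random vector $\xi$ takes values in $\Xi\subset\mathbb R^d$ and is defined on a probability space $(\Omega,\mathcal F,P)$ that may have atoms.

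Models of this kind go back to Patriksson and Wynter [14]. Without the equilibrium constraint, optimality conditions were given by Rockafellar and Wets [15], Hiriart-Urruty [6], and Outrata and Römisch [13]. Xu and Ye [18] treated (1.1)–(1.2) with multiple second stage solutions. Their main result comes in three forms: with subgradients of $v$, with M-multipliers of (1.2), and with measurable M-multipliers [18, Theorems 3.6, 3.7, and 3.11]. All three rest on the exchange rule [18, Theorem 2.9]

$$
\partial\,\mathbb E[\phi(\cdot,\omega)](\bar x)\subset\mathbb E[\partial_x\phi(\bar x,\omega)] \tag{1.3}
$$

for integrands that have an integrable Lipschitz modulus on a neighborhood of $\bar x$.

We know of three approaches to such rules. For nonatomic measures one can take Clarke's rule [4, Theorem 2.7.2] and remove the convex hull by a theorem of Lyapunov type; see Mordukhovich [9, Lemma 6.18] and Mordukhovich and Sagara [12]. Atoms then need a separate argument. Xu and Ye prove that the subdifferential is measurable, discretize $\xi$, apply the finite sum rule, and pass to the limit twice in Aumann integrals.

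The third approach is closest to ours. Correa, Hantoute, and Pérez-Aros [5] and Mordukhovich and Pérez-Aros [10, 11] give each scenario its own copy of $x$ and penalize the discrepancy. They then use a variational principle in a space of integrable functions, subdifferential calculus, and measurable selection of subgradients. Their results extend well beyond Lipschitz integrands.

We borrow their idea of decoupling the scenarios. Our contributions are as follows.

- We prove (1.3) by weighting the penalty with the Lipschitz modulus and minimizing in each scenario first (Theorem 2.5). Every minimization is then over a ball in $\mathbb R^n$, and the subgradients are given by a formula. No variational principle, sum rule, discretization, or measurability of subdifferential mappings is needed. The one limit theorem required, Fatou's lemma in several dimensions, is known, and we include a short proof.

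- We obtain M-multipliers by applying (1.3) to an explicit majorant of $v$ (Lemma 2.6 and Theorem 3.2). This replaces the sensitivity theory of Lucet and Ye [8] and the semicontinuity analysis in [18, Lemma 3.10 and Theorem 3.11]. We assume that (1.1) is calm and that $v$ has an integrable Lipschitz modulus near $\bar x$ (Assumption 3.1). Measurable multipliers then exist along *every* measurable second stage solution that satisfies the constraint qualification of [18].

- We show that the printed statements need correction. Assumption 3.1 is asserted in the proof of [18, Theorem 3.6] but is missing from its hypotheses, and without it all three forms of the theorem are false (Example 3.5). The additional claim of integrable boundedness in [18, Theorem 3.11(i)] is false even with it (Example 3.6).

Section 2 states the textbook results we use and proves the exchange rule and the majorant lemma. Section 3 contains the optimality conditions and the examples. Section 4 comments on special cases.

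## 2. Preliminary definitions and results

### 2.1. Notation

Norms are Euclidean, and $U$ is a closed ball of positive radius centered at $\bar x$. We write $u=(y,z)$, denote the solution set of (1.2) by $\Gamma(x,\xi)$, and put $V(x):=\mathbb E[v(x,\xi(\omega))]$.

Selections are understood almost surely (a.s.). The expectation of a set-valued mapping is the set of expectations of its integrable selections. We take $\mathcal F$ complete. This costs nothing, because a function measurable for the completion agrees a.s. with an $\mathcal F$-measurable one.

### 2.2. Variational analysis

Let $f$ be $\kappa$-Lipschitz near $x$. A vector $\zeta$ is a *proximal subgradient*, written $\zeta\in\partial^\pi f(x)$, if for some $\sigma>0$,

$$
f(x')\ge f(x)+\langle\zeta,x'-x\rangle-\sigma\|x'-x\|^2\quad\text{for all }x'\text{ near }x.
$$

Replacing the last term by $o(\|x'-x\|)$ defines the *regular subdifferential* $\hat\partial f(x)$. The *limiting subdifferential* $\partial f(x)$ consists of the limits of $\zeta_k\in\partial^\pi f(x_k)$ with $x_k\to x$. It is nonempty, compact, bounded by $\kappa$, and contains $\hat\partial f(x)$. The function $f$ is Clarke regular at $x$ exactly when $\partial f(x)=\hat\partial f(x)$.

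A *regular normal* to a closed set $S$ at $a\in S$ is a vector $\lambda$ with $\langle\lambda,a'-a\rangle\le o(\|a'-a\|)$ for $a'\in S$. Limits of regular normals at points tending to $a$ form the cone $\mathcal N_S(a)$, which is empty for $a\notin S$. The mapping $\mathcal N_S$ has closed graph, and the normal cone to a product is the product of the normal cones. See [16, Chapters 6, 8, and 9] for these facts.

For a feasible point $\bar x$ of (1.1), we collect the first stage terms in the set

$$
\Lambda(\bar x):=\bigcup\Big\{\partial f_1(\bar x)+\partial\langle G,\eta^G\rangle(\bar x)+\partial\langle H,\eta^H\rangle(\bar x)+\mathcal N_Q(\bar x)\Big\}.
$$

The union is over all $\eta^H$ and all $\eta^G\ge0$ with $\langle\eta^G,G(\bar x)\rangle=0$.

We quote two deterministic multiplier rules. Neither is used in the proof of the exchange rule.

**Proposition 2.1** (multiplier rules).

(i) *Let $f$ be Lipschitz near a feasible point $\bar x$ of* (1.1), *and let $\mu>0$. If $\bar x$ locally minimizes $f_1+f+\mu(\|G_+\|+\|H\|)$ on $Q$, then $0\in\partial f(\bar x)+\Lambda(\bar x)$.*

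(ii) *Let $\Phi$ be continuously differentiable, $\mathcal D$ closed, and $\bar a\in S:=\Phi^{-1}(\mathcal D)$. If no nonzero $\lambda\in\mathcal N_{\mathcal D}(\Phi(\bar a))$ satisfies $\nabla\Phi(\bar a)^T\lambda=0$, then $\mathcal N_S(\bar a)\subset\nabla\Phi(\bar a)^T\mathcal N_{\mathcal D}(\Phi(\bar a))$.*

Part (i) is Fermat's rule with the sum and chain rules [16, 10.1, 10.9, and 10.49]. Part (ii) is [16, Theorem 6.14].

### 2.3. Set-valued mappings and measurability

All our measurability questions are settled by one classical theorem [3, Theorems III.22 and III.23].

**Proposition 2.2** (projection and selection). *If $Z\subset\Omega\times\mathbb R^N$ belongs to the product of $\mathcal F$ and the Borel $\sigma$-field, then its projection onto $\Omega$ is measurable. On that projection there is a measurable function $a$ with $(\omega,a(\omega))\in Z$.*

In particular, if $\theta(\omega,a)$ is jointly measurable and extended-real-valued, then $\inf_a\theta(\omega,a)$ is measurable, as one sees by projecting $\{\theta<\alpha\}$. If the infimum is attained, a minimizer can be chosen measurably. Thus $v(x,\xi(\cdot))$ is measurable for each $x$.

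The next lemma is known; see Aumann [2], Schmeidler [17], and, for this form, Artstein [1]. The proof adapts Lindenstrauss's extreme point argument [7].

**Lemma 2.3** (Fatou's lemma in several dimensions). *Let $g_k:\Omega\to\mathbb R^n$ be measurable, with $\|g_k\|\le\kappa$ for an integrable $\kappa>0$, and let $\mathbb E[g_k]\to\zeta$. Then there is a measurable $g$ with $\mathbb E[g]=\zeta$ such that $g(\omega)$ is a.s. a cluster point of $\{g_k(\omega)\}$.*

*Proof.* Work in the Hilbert space with squared norm $\mathbb E[\|h\|^2/\kappa]$. The sequence $\{g_k\}$ is bounded there, and each map $h\mapsto\mathbb E[1_Ah]$ is continuous. Pass to a subsequence converging weakly to some $g_0$. Let $K(\omega)$ be the compact set of cluster points of this subsequence at $\omega$. Its convex hull is

$$
\operatorname{co}K(\omega)=\{b:\ \langle b,e\rangle\le\limsup_k\langle g_k(\omega),e\rangle\ \text{ for all }e\in\mathbb Q^n\},
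$$

so $\operatorname{co}K$ has measurable graph. The set

$$
\mathcal S:=\{h:\ h(\omega)\in\operatorname{co}K(\omega)\text{ a.s.},\ \mathbb E[h]=\zeta\}
$$

is closed, bounded, and convex. It contains $g_0$, since the scalar Fatou lemma gives $\mathbb E[1_A\langle g_0,e\rangle]\le\mathbb E[1_A\limsup_k\langle g_k,e\rangle]$ for all $A\in\mathcal F$. By the Krein–Milman theorem, $\mathcal S$ has an extreme point $g$.

Let $A$ be the set of $\omega$ for which $g(\omega)\pm\delta\in\operatorname{co}K(\omega)$ for some $\delta\ne0$. By Proposition 2.2, $A$ is measurable and $\delta=\delta(\omega)$ can be chosen measurably on it. Clearly $\|\delta\|\le\kappa$. On an atom each $g_k$ is a.s. constant, so weak convergence makes $K(\omega)$ a.s. a singleton there. Hence $A$ contains no atom.

If $P(A)>0$, we can therefore split $A$ into sets $A_0,\dots,A_n$ of positive probability. Any $n+1$ vectors in $\mathbb R^n$ are dependent, so $\sum_i t_i\mathbb E[1_{A_i}\delta]=0$ for some $t_i$ with $\max_i|t_i|=1$. Both functions $g\pm\sum_it_i1_{A_i}\delta$ then lie in $\mathcal S$, contradicting extremality. Thus $P(A)=0$. So $g(\omega)$ is a.s. an extreme point of $\operatorname{co}K(\omega)$, and hence lies in $K(\omega)$. ∎

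### 2.4. The exchange rule

**Definition 2.4.** A function $\phi:U\times\Omega\to\mathbb R$ is *integrably Lipschitz* if it is measurable in $\omega$, $\phi(\bar x,\cdot)$ is integrable, and each $\phi(\cdot,\omega)$ is $\kappa(\omega)$-Lipschitz on $U$ for an integrable function $\kappa$.

Such a function is jointly measurable.

**Theorem 2.5** (exchange rule). *Let $\phi$ be integrably Lipschitz and $I(x):=\mathbb E[\phi(x,\omega)]$. Then*

(i) *$I$ is finite and $\mathbb E[\kappa]$-Lipschitz on $U$;*

(ii) *$\mathbb E[\partial_x\phi(\bar x,\omega)]$ is nonempty and compact, and it contains $\partial I(\bar x)$;*

(iii) *if $\phi(\cdot,\omega)$ is a.s. Clarke regular at $\bar x$, then so is $I$, and the two sets in* (ii) *are equal.*

*Proof.* Part (i) follows by integrating the Lipschitz inequality.

Part (ii). Enlarging $\kappa$, we may assume $\kappa>0$.

*Step 1: proximal subgradients.* Let $x\in\operatorname{int}U$, $\zeta\in\partial^\pi I(x)$, and $\varepsilon>0$. We construct measurable functions $s:\Omega\to\operatorname{int}U$ and $g$ such that

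$$
\|s(\omega)-x\|\le\varepsilon,\qquad g(\omega)\in\partial_x^\pi\phi(s(\omega),\omega),\qquad\|\mathbb E[g]-\zeta\|\le\varepsilon. \tag{2.1}
$$

Put $h(x'):=\sigma\|x'-x\|^2-\langle\zeta,x'-x\rangle$. For large $\sigma$ and a small closed ball $B\subset U$ centered at $x$,

$$
I(x')+h(x')\ge I(x)+\|x'-x\|^2\qquad(x'\in B). \tag{2.2}
$$

For $t>0$ and $x'\in B$, define the weighted Moreau envelope

$$
\phi_t(x',\omega):=\min_{s\in U}\Big\{\phi(s,\omega)+\frac{\kappa(\omega)}t\|s-x'\|^2\Big\}. \tag{2.3}
$$

Comparing a minimizer $s$ with the candidate $x'$ gives $\frac\kappa t\|s-x'\|^2\le\phi(x',\omega)-\phi(s,\omega)\le\kappa\|s-x'\|$. Therefore

$$
\|s-x'\|\le t\qquad\text{and}\qquad\phi-t\kappa\le\phi_t\le\phi. \tag{2.4}
$$

The envelope is measurable in $\omega$ and continuous in $x'$. By dominated convergence $\mathbb E[\phi_t]+h$ is continuous, so it has a minimizer $x_t$ on $B$. From (2.2), (2.4), and comparison of $x_t$ with $x$,

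$$
I(x)+\|x_t-x\|^2-t\,\mathbb E[\kappa]\le\mathbb E[\phi_t(x_t,\omega)]+h(x_t)\le I(x).
$$

Thus $x_t\to x$ as $t\downarrow0$. Choose a measurable minimizer $s(\omega)$ in (2.3) for $x'=x_t$, and set

$$
g(\omega):=\frac{2\kappa(\omega)}t\,\big(x_t-s(\omega)\big).
$$

By (2.4), for small $t$ the point $x_t$ and all the points $s(\omega)$ lie in $\operatorname{int}B$ and within $\varepsilon$ of $x$. Expanding the square in (2.3), the minimality of $s(\omega)$ reads

$$
\phi(s',\omega)\ge\phi(s(\omega),\omega)+\langle g(\omega),s'-s(\omega)\rangle-\frac{\kappa(\omega)}t\|s'-s(\omega)\|^2\qquad(s'\in U).
$$

This is the inclusion in (2.1). Finally, the quadratic function

$$
x'\mapsto\mathbb E\Big[\phi(s(\omega),\omega)+\frac{\kappa(\omega)}t\|s(\omega)-x'\|^2\Big]+h(x')
$$

majorizes $\mathbb E[\phi_t]+h$ on $B$ and agrees with it at $x_t$. Its gradient therefore vanishes at $x_t$, which says that $\mathbb E[g]=\zeta-2\sigma(x_t-x)$. So (2.1) holds for small $t$.

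*Step 2: passage to the limit.* Let $\zeta\in\partial I(\bar x)$, and take $x_k\to\bar x$ and $\zeta_k\in\partial^\pi I(x_k)$ with $\zeta_k\to\zeta$. Step 1 with $\varepsilon=1/k$ gives $s_k(\omega)\to\bar x$ and $g_k(\omega)\in\partial^\pi_x\phi(s_k(\omega),\omega)$ with $\mathbb E[g_k]\to\zeta$. We have $\|g_k\|\le\kappa$, and every cluster point of $\{g_k(\omega)\}$ lies in $\partial_x\phi(\bar x,\omega)$ by definition. Lemma 2.3 yields $\zeta\in\mathbb E[\partial_x\phi(\bar x,\omega)]$.

This set is nonempty because $\partial I(\bar x)$ is. It is bounded by $\mathbb E[\kappa]$. It is closed by Lemma 2.3, since each $\partial_x\phi(\bar x,\omega)$ is closed.

Part (iii). Let $g$ be an integrable selection of $\partial_x\phi(\bar x,\omega)=\hat\partial_x\phi(\bar x,\omega)$. The quotient

$$
\frac{\phi(x,\omega)-\phi(\bar x,\omega)-\langle g(\omega),x-\bar x\rangle}{\|x-\bar x\|}
$$

is at least $-2\kappa(\omega)$ and has nonnegative lower limit as $x\to\bar x$. The scalar Fatou lemma gives $\mathbb E[g]\in\hat\partial I(\bar x)$. Hence $\partial I(\bar x)\subset\mathbb E[\partial_x\phi(\bar x,\omega)]\subset\hat\partial I(\bar x)\subset\partial I(\bar x)$. ∎

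Theorem 2.5 contains [18, Theorem 2.9] and does not need the continuity in $\xi$ assumed there.

### 2.5. A majorant of the second stage value function

Put

$$
\Phi(x,u,\xi):=\big(\psi(x,u,\xi),\,z,\,-F(x,u,\xi)\big),\qquad\mathcal D:=\mathbb R^p_-\times\operatorname{gph}\mathcal N_{\mathcal C}.
$$

The set $\mathcal D$ is closed, and the constraints of (1.2) say that $\Phi(x,u,\xi)\in\mathcal D$. With $L:=f_2+\langle\lambda,\Phi\rangle$, define the set of *M-multipliers*

$$
M(x,u,\xi):=\{\lambda\in\mathcal N_{\mathcal D}(\Phi(x,u,\xi)):\ \nabla_uL(x,u,\xi,\lambda)=0\}.
$$

The *no nonzero abnormal multiplier constraint qualification* (NNAMCQ) holds at a feasible $u$ if $\lambda\in\mathcal N_{\mathcal D}(\Phi)$ and $\nabla_u\Phi^T\lambda=0$ force $\lambda=0$.

These are the notions of [18, Definitions 2.10 and 2.11]. Indeed, write $\lambda=(\gamma,\beta,-\eta)$, and recall that the coderivative relation $\beta\in D^*\mathcal N_{\mathcal C}(z,-F)(\eta)$ means $(\beta,-\eta)\in\mathcal N_{\operatorname{gph}\mathcal N_{\mathcal C}}(z,-F)$. Then $\lambda\in M$ means

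$$
\begin{gathered}
0=\nabla_{y,z}f_2+\nabla_{y,z}\psi^T\gamma+\nabla_{y,z}F^T\eta+(0,\beta),\\
\beta\in D^*\mathcal N_{\mathcal C}(z,-F)(\eta),\qquad0\le\gamma\perp-\psi\ge0.
\end{gathered} \tag{2.5}
$$

Moreover, $\nabla_xL=\nabla_xf_2+\nabla_x\psi^T\gamma+\nabla_xF^T\eta$.

The next lemma combines three standard devices: a quadratic term that isolates one solution, the Pasch–Hausdorff envelope [16, Example 9.11], and the usual argument for subgradients of a marginal function (compare [16, Theorem 10.13]). We fix $\xi$ and omit it from the notation.

**Lemma 2.6.** *Let $v$ be finite and $\kappa$-Lipschitz on $U$, and let $\bar u\in\Gamma(\bar x)$. Put $\bar a:=(\bar x,\bar u)$, $S:=\Phi^{-1}(\mathcal D)$, $\tilde f(a):=f_2(a)+\|a-\bar a\|^2$, and*

$$
w(x):=\inf\big\{\tilde f(a)+\kappa\|x'-x\|:\ a=(x',u)\in S,\ x'\in U\big\}\qquad(x\in U). \tag{2.6}
$$

(i) *The function $w$ is $\kappa$-Lipschitz, $w\ge v$ on $U$, and $w(\bar x)=v(\bar x)$.*

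(ii) *If NNAMCQ holds at $\bar u$, then every $q\in\partial w(\bar x)$ equals $\nabla_xL(\bar x,\bar u,\lambda)$ for some $\lambda\in M(\bar x,\bar u)$.*

*Proof.* Part (i). An admissible $a$ satisfies $f_2(a)\ge v(x')\ge v(x)-\kappa\|x'-x\|$. So the objective in (2.6) is at least $v(x)+\|a-\bar a\|^2$. Hence $w\ge v$, and the infimum is attained. The choice $a=\bar a$ gives $w(\bar x)\le v(\bar x)$. As a finite-valued infimum of $\kappa$-Lipschitz functions, $w$ is $\kappa$-Lipschitz. It also follows that every minimizer $a$ satisfies

$$
\|a-\bar a\|^2\le w(x)-v(x)\le2\kappa\|x-\bar x\|. \tag{2.7}
$$

Part (ii). Take $x_k\to\bar x$ and $q_k\in\partial^\pi w(x_k)$ with $q_k\to q$. Let $a_k=(x_k',u_k)$ attain $w(x_k)$. By (2.7), $a_k\to\bar a$, so $x_k,x'_k\in\operatorname{int}U$ for large $k$. For $a=(x',u)\in S$ near $a_k$, use $a$ as a candidate in (2.6) at the point $x_k+x'-x_k'$. This gives, for some $\sigma_k>0$,

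$$
\tilde f(a)-\tilde f(a_k)\ge w(x_k+x'-x'_k)-w(x_k)\ge\langle q_k,x'-x_k'\rangle-\sigma_k\|x'-x'_k\|^2.
$$

Thus $(q_k,0)-\nabla\tilde f(a_k)$ is a regular normal to $S$ at $a_k$. In the limit, $(q,0)-\nabla f_2(\bar a)\in\mathcal N_S(\bar a)$. By NNAMCQ, Proposition 2.1(ii) applies and gives $\lambda\in\mathcal N_{\mathcal D}(\Phi(\bar a))$ with $(q,0)=\nabla_{x,u}L(\bar x,\bar u,\lambda)$. ∎

## 3. Optimality conditions

### 3.1. Calmness and the Lipschitz assumption

As in [18, Definition 3.1], problem (1.1) is *calm* at a local solution $\bar x$ if, for some $\mu>0$, the point $\bar x$ locally minimizes

$$
f_1+V+\mu(\|G_+\|+\|H\|)\quad\text{on }Q. \tag{3.1}
$$

**Assumption 3.1.** The function $(x,\omega)\mapsto v(x,\xi(\omega))$ is integrably Lipschitz on some ball $U$ around $\bar x$.

This is the hypothesis of [18, Theorem 2.16(iv)], which the proof of [18, Theorem 3.6] invokes. So it holds in every case covered by that proof. It is automatic, by a finite covering argument, when $\Xi$ is compact and $v$ is Lipschitz near each point of $\{\bar x\}\times\Xi$.

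### 3.2. First order necessary conditions

**Theorem 3.2.** *Let $\bar x$ be a local solution at which* (1.1) *is calm, and let Assumption* 3.1 *hold.*

(i) *We have $0\in\partial V(\bar x)+\Lambda(\bar x)$. Moreover, there is an integrable selection $q(\omega)\in\partial_xv(\bar x,\xi(\omega))$ with*

$$
0\in\mathbb E[q]+\Lambda(\bar x)\subset\mathbb E[\partial_xv(\bar x,\xi(\omega))]+\Lambda(\bar x). \tag{3.2}
$$

(ii) *Let $\bar u$ be measurable. Suppose that, for every $\omega$, $\bar u(\omega)\in\Gamma(\bar x,\xi(\omega))$ and NNAMCQ holds at $\bar u(\omega)$. Then there are measurable $\gamma,\beta,\eta$ that satisfy* (2.5) *a.s. and*

$$
0\in\mathbb E\big[\nabla_xf_2+\nabla_x\psi^T\gamma(\omega)+\nabla_xF^T\eta(\omega)\big]+\Lambda(\bar x). \tag{3.3}
$$

*Here all data are evaluated at $(\bar x,\bar u(\omega),\xi(\omega))$, and the expression in brackets is integrable.*

*Proof.* Part (i). By Theorem 2.5, $V$ is Lipschitz near $\bar x$ and $\partial V(\bar x)\subset\mathbb E[\partial_xv(\bar x,\xi(\omega))]$. Apply Proposition 2.1(i) to (3.1).

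Part (ii). Define $w(x,\omega)$ by (2.6) with the data $\xi(\omega)$, $\bar u(\omega)$, and $\kappa(\omega)$. By Proposition 2.2 and Lemma 2.6(i), $w$ is integrably Lipschitz, and $W:=\mathbb E[w]$ majorizes $V$ on $U$ with equality at $\bar x$. So $\bar x$ remains a local minimizer in (3.1) when $W$ replaces $V$.

As in part (i), we obtain an integrable selection $q(\omega)\in\partial_xw(\bar x,\omega)$ with $0\in\mathbb E[q]+\Lambda(\bar x)$. The set

$$
\big\{(\omega,\lambda):\ \lambda\in M(\bar x,\bar u(\omega),\xi(\omega)),\ \ \nabla_xL(\bar x,\bar u(\omega),\xi(\omega),\lambda)=q(\omega)\big\}
$$

is measurable because $\mathcal N_{\mathcal D}$ has closed graph. By Lemma 2.6(ii), its projection has probability one. Proposition 2.2 provides the required $\lambda(\omega)=(\gamma(\omega),\beta(\omega),-\eta(\omega))$. ∎

The remaining statements of [18] involve the set

$$
\Psi(\bar x,\xi):=\{\nabla_xL(\bar x,u,\xi,\lambda):\ u\in\Gamma(\bar x,\xi),\ \lambda\in M(\bar x,u,\xi)\}.
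$$

**Corollary 3.3.** *Let $\bar x$ be a local solution at which* (1.1) *is calm, and let Assumption* 3.1 *hold. Suppose that for each $\xi\in\Xi$ the set $\Gamma(\bar x,\xi)$ is nonempty and compact, and that NNAMCQ holds at all its points. Then a selection $\bar u$ as in Theorem* 3.2(ii) *exists, $\Psi(\bar x,\xi(\cdot))$ is compact-valued and measurable, and*

$$
0\in\mathbb E[\Psi(\bar x,\xi(\omega))]+\Lambda(\bar x). \tag{3.4}
$$

*Proof.* Proposition 2.2 gives $\bar u$, and (3.3) gives (3.4).

Let $Z$ be the measurable set of triples $(\omega,u,\lambda)$ with $u\in\Gamma(\bar x,\xi(\omega))$ and $\lambda\in M(\bar x,u,\xi(\omega))$. Its section at each $\omega$ is closed. The section is also bounded, for if $\|\lambda_k\|\to\infty$, a cluster point of $(u_k,\lambda_k/\|\lambda_k\|)$ would violate NNAMCQ. Its continuous image $\Psi(\bar x,\xi(\omega))$ is therefore compact.

For an open set $O$, the event that $\Psi$ meets $O$ is the projection of $Z\cap\{\nabla_xL\in O\}$, and so is measurable. ∎

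**Remark 3.4** (relation to the original statements).

- Theorem 3.2(i) gives the three conclusions of [18, Theorem 3.6].

- Since $v(\bar x,\xi)$ is finite, the inf-compactness condition [18, Assumption 2.14] makes $\Gamma(\bar x,\xi)$ nonempty and compact. Theorem 3.2(ii) and Corollary 3.3 then give all conclusions of [18, Theorems 3.7 and 3.11], apart from the claim refuted in Example 3.6. Conditions (3.7), (3.8), and (3.9) there are, respectively, our (3.4), (3.3), and (3.3) together with (2.5). Assumptions 3.5 and 3.9 of [18] are not used.

- Hypothesis (b) of [18, Theorem 3.6] also lists the conditions of [18, Proposition 2.13]. They enter only as sufficient conditions for NNAMCQ, so we assume NNAMCQ itself. The monotonicity condition in that list has a sign error. As printed, it admits $\mathcal C=\mathbb R_+$, $F=-z-y^2$, $f_2=y$, whose only feasible point $(0,0)$ has no M-multiplier.

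### 3.3. Two counterexamples

In both examples $x,y,z$ are scalars, $\mathcal C=\mathbb R$, and $\xi$ has the standard Cauchy distribution. The equilibrium constraint is thus $F=0$, and $\beta=0$ in (2.5). There are no first stage constraints, so every local solution is calm.

**Example 3.5** (Assumption 3.1 cannot be omitted). Take no inequality constraint, and let

$$
f_1(x)=x/2,\qquad f_2=y^2+1-\cos(\xi z),\qquad F=z-x.
$$

Then $v(x,\xi)=1-\cos(\xi x)$ and $V(x)=1-e^{-|x|}$, so $\bar x=0$ is a strict local solution.

The sets $\{(y,z):|z-x|<1,\ f_2\le\alpha\}$ are bounded, uniformly in $\xi$ and locally uniformly in $x$. The derivatives $\nabla_xf_2=0$ and $\nabla_xF=-1$ are bounded. NNAMCQ holds because $\nabla_zF=1$. Thus all printed hypotheses of [18, Theorems 3.6, 3.7, and 3.11] hold.

However, $\partial_xv(0,\xi)=\Psi(0,\xi)=\{0\}$ and $\Lambda(0)=\{1/2\}$. Each of (3.2)–(3.4) would give $0=1/2$. The proof in [18] passes from bounds on the $x$-derivatives of the data to an integrable Lipschitz modulus for $v$. That step needs control of the multipliers near $\bar x$, and here the multiplier at $x$ is $\eta=-\xi\sin(\xi x)$.

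**Example 3.6** ($\Psi$ need not be integrably bounded). Let

$$
f_1=0,\qquad f_2=(1+\xi^2z^2)y,\qquad F=z(z-1),\qquad\psi=(x-y,\,-x-y).
$$

Then $v(x,\xi)=|x|$, so $\bar x=0$ is optimal and Assumption 3.1 holds. The $x$-derivatives of the data are constant. The conditions $|F|<1$, $\psi\le(1,1)$, and $f_2\le\alpha$ bound $(y,z)$ uniformly in $\xi$.

We have $\Gamma(0,\xi)=\{(0,0),(0,1)\}$. NNAMCQ holds at both points, since an abnormal multiplier satisfies $\gamma\ge0$, $\gamma_1+\gamma_2=0$, and $(2z-1)\eta=0$. So the hypotheses of [18, Theorem 3.11] hold as well.

At $(y,z)=(0,1)$, the choice $\gamma=(1+\xi^2,0)$, $\eta=0$ satisfies (2.5). Hence $1+\xi^2\in\Psi(0,\xi)$, and $\Psi$ has no integrable bound.

## 4. Final comments

The proofs use the equilibrium constraint only through the closedness of $\operatorname{gph}\mathcal N_{\mathcal C}$. Under the hypotheses of Theorem 3.2(ii), special cases therefore follow by writing out (2.5). For $\mathcal C=\mathbb R^m_+$ it is the M-stationarity system for complementarity constraints in [18, section 4]. For $\mathcal C=\mathbb R^m$ it is the Karush–Kuhn–Tucker system of the classical recourse problem in [18, section 5]. Example 3.5 is of the latter type, so the need for a condition such as Assumption 3.1 is not caused by the equilibrium constraint.
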